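\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Si}{\boldsymbol{\Sigma}}
\newcommand{\FM}{\mathcal{F}}
\newcommand{\IM}{\mathcal{I}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\RM}{\mathcal{R}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\EB}{\mathbb{E}}
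\newcommand{\orth}{\mathsf{orth}}
\newcommand{\LP}{\texttt{LocalPower}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Local Power Iterations\\
via a Single Test Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Li, Wang, Chen and Zhang for \LP, a distributed algorithm for the truncated singular value decomposition.
Its existing proofs analyze a virtual average of the workers' iterates and then invoke the theory of the noisy power method.
We give a proof that needs neither.
Specifically, we follow one worker, and carry one vector orthogonal to its final subspace backward in time.
Convergence follows from two linear inequalities between scalars.
The only results we import are two standard tail bounds for Gaussian matrices.
The proof covers every communication schedule, every iteration rank, and all three aggregation rules.
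It has explicit constants and does not involve the condition number.
\end{abstract}

\section{Introduction}

This paper concerns the computation of the top $k$ right singular vectors of a matrix $\A \in \RB^{n\times d}$ whose rows are stored on $m$ worker nodes.
Power iteration solves this problem, but a direct distributed implementation has to communicate at every step.
The \LP{} algorithm of \citet{li2021} lets the workers take several steps on their own data before their results are aligned and averaged.
Theorem~1 of that paper, its main result, says that if the local data matrices and the local iterates stay close to each other, then \LP{} enjoys the same iteration bound as exact power iteration.
Communicating once every $p$ steps thus divides the number of rounds by $p$.

The proof of \citet{li2021} studies a virtual sequence, the aligned average of the local iterates.
This average does not have orthonormal columns, and its summands are normalized by different triangular QR factors.
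One therefore has to build a common substitute for these factors, compare it with each of them, and bound the pseudo-inverse of the average.
After that, the convergence lemma of \citet{hardt2014} is extended to non-orthonormal iterates and applied inductively.
The refined analysis of \citet{guo2021} averages different matrices but follows the same plan.

\subsection{Our Contributions}

We prove the theorem at full strength from two observations.
\begin{itemize}
\item
The worker to which the others are aligned already performs a perturbed power iteration with the global matrix.
Its perturbation is bounded directly by the quantities in the hypothesis.
This removes the virtual sequence, the triangular factors, and the pseudo-inverse of the average.
\item
A perturbed power iteration can be analyzed backward, through one vector orthogonal to the iterates.
Split this vector into its leading and trailing parts.
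One linear combination of their lengths obeys a geometric lower bound, and another obeys a geometric upper bound with a smaller ratio.
Comparing the two bounds replaces the appeal to \citet{hardt2014}, with no recursion for principal angles and no induction to keep them bounded.
\end{itemize}

Sections~\ref{sec:pre} and~\ref{sec:alg} fix the notation and recall the algorithm.
Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:discuss} comments on its scope.
The complete proof is in Appendix~\ref{app:proof}.
Earlier work and the origins of the ideas are covered in Appendix~\ref{app:related}.

\section{Preliminary}
\label{sec:pre}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\RM(\Y)$ for the column space of $\Y$, and $[T]=\{1,\dots,T\}$.
The target rank $k<d$ and the iteration rank $r$ satisfy $1\le k\le r\le d$.
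For $\Y\in\RB^{d\times r}$, let $\orth(\Y)$ be the $d\times r$ factor returned by a fixed QR routine.
We use only that its columns are orthonormal and that $\RM(\Y)\subseteq\RM(\orth(\Y))$.

\paragraph{Distributed data.}
Worker $i$ stores a block $\A_i$ of $s_i$ rows of $\A$. Put
\[
p_i=\frac{s_i}{n},\qquad
\M_i=\frac{1}{s_i}\A_i^\top\A_i,\qquad
\M=\frac1n\A^\top\A=\sum_{i=1}^m p_i\M_i ,
\]
and number the workers so that $p_1=\max_i p_i$.
Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the eigenvalues of $\M$, with gap $\Delta=\sigma_k-\sigma_{k+1}>0$.
Let $[\bU_k,\bU_\perp]$ be a corresponding orthonormal eigenbasis, where $\bU_k$ has $k$ columns.

\section{Algorithms}
\label{sec:alg}

\paragraph{\LP.}
Let $\IM_T\subseteq\{0,1,\dots,T\}$, with $0\in\IM_T$, be the set of communication times.
All workers start from $\Z_0^{(i)}=\orth(\Y_0)$, where $\Y_0\in\RB^{d\times r}$ has independent standard Gaussian entries.
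For $0\le t<T$, they set $\Z_{t+1}^{(i)}=\orth(\Y_{t+1}^{(i)})$, where
\begin{equation}
\label{eq:update}
\Y_{t+1}^{(i)}=
\begin{cases}
\M_i\Z_t^{(i)} & \text{if } t+1\notin\IM_T,\\[2pt]
\sum_{j=1}^m p_j\M_j\Z_t^{(j)}\D_t^{(j)} & \text{if } t+1\in\IM_T.
\end{cases}
\end{equation}
We abbreviate $\Z_t=\Z_t^{(1)}$.
When the run ends with a communication, as in \citet{li2021}, $\Z_T$ is the common output of all workers.

\paragraph{Alignment.}
The matrices in \eqref{eq:update} are
\[
\D_t^{(j)}\in\argmin_{\D\in\FM}\big\|\Z_t^{(j)}\D-\Z_t\big\|_F .
\]
The vanilla algorithm takes $\FM=\{\I_r\}$.
Sign-fixing takes the diagonal matrices with diagonal entries $\pm1$.
The orthogonal Procrustes transformation (OPT) takes all $r\times r$ orthogonal matrices.
In each case $\D_t^{(j)}=\I_r$ whenever $\Z_t^{(j)}=\Z_t$, in particular when $j=1$ or $t\in\IM_T$.

\section{Convergence Analysis}
\label{sec:theory}

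We first recall the three quantities in terms of which \citet{li2021} state their result.

\begin{defi}[Projection Distance]
For $\Z\in\RB^{d\times r}$ with orthonormal columns,
\begin{equation}
\label{eq:dist}
\dist(\Z,\bU_k)=\sin\theta_k(\Z,\bU_k)
=\big\|(\I_d-\Z\Z^\top)\bU_k\big\|
=\max\big\{\|\bU_k^\top\w\| : \Z^\top\w=\mathbf 0,\ \|\w\|\le1\big\}.
\end{equation}
\end{defi}

The last equality follows by transposition.
For $r=k$ this quantity equals $\|\Z\Z^\top-\bU_k\bU_k^\top\|$, and for every $r\ge k$ it is the one bounded in the original proof.

\begin{defi}[Local Approximation]
$\eta=\max_{i\in[m]}\|\M_i-\M\|/\sigma_1$.
\end{defi}

\begin{defi}[Residual Error]
\label{def:rho}
$\rho_t=\max_{i\in[m]}\|\Z_t^{(i)}\D_t^{(i)}-\Z_t\|$.
\end{defi}

This is the residual error used in the appendix of \citet{li2021}.
Their main text writes it differently, and Appendix~\ref{app:rho} checks that either form may be used.

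\begin{assumption}[Small errors at local steps]
\label{assum}
Let $\tau>0$ and $\epsilon\in(0,\frac12)$.
For every $t\in[T]\setminus\IM_T$,
\begin{equation}
\label{eq:assum}
\eta+(1-p_1)\rho_t\le\frac{\Delta\mu}{60\,\sigma_1},
\qquad\text{where}\quad
\mu=\min\bigg\{\frac{\sqrt r-\sqrt{k-1}}{\tau\sqrt d},\ \epsilon\bigg\}.
\end{equation}
\end{assumption}

\begin{theorem}[Convergence of \LP]
\label{thm:main}
Suppose that Assumption~\ref{assum} holds and that
\[
T\ge\frac{6\,\sigma_k}{\sigma_k-\sigma_{k+1}}\log\Big(\frac{18\,\tau d}{\epsilon}\Big).
\]
Then $\dist(\Z_T,\bU_k)\le\epsilon$ with probability at least $1-\tau^{-(r+1-k)}-e^{-d/2}$.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~1 of \citet{li2021}.
With $\kappa=\|\M\|\|\M^\dagger\|\ge1$, that theorem assumes $\eta\le1/(3\kappa)$ and, for all $t\in[T]$,
\[
\eta\,1_{t\notin\IM_T}+(1-p_1)\big(\rho_t+\rho_{t-1}1_{t\notin\IM_T}\big)
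=\OM\Big(\frac{\Delta\mu}{\sigma_1\kappa}\Big).
\]
Here $\OM(\cdot)$ stands for a sufficiently small absolute constant, which their proof sets to $1/60$.
Dropping $\rho_{t-1}$ and $\kappa$ gives \eqref{eq:assum}.
Their conclusion is the same error bound after $T=\Omega\big(\frac{\sigma_k}{\Delta}\log\frac{\tau d}{\epsilon}\big)$ iterations and $|\IM_T|$ communications, with probability at least $1-\tau^{-\Omega(r+1-k)}-e^{-\Omega(d)}$.

\begin{remark}
The errors $\rho_t$ depend on the random start.
The proof does not condition on Assumption~\ref{assum}.
It exhibits an event for $\Y_0$, of the stated probability, on which the assumption implies the conclusion deterministically.
\end{remark}

Why is one worker enough?
During a local step, worker~1 is unaffected by the others, and its only error is to use $\M_1$ in place of $\M$.
During a communication, it would receive exactly $\M\Z_t$ if all the aligned iterates were equal to its own.
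The first error is measured by $\eta$ and the second by $(1-p_1)\rho_t$, which are the two terms of \eqref{eq:assum}.

\section{Discussion}
\label{sec:discuss}

\paragraph{Dependence on $\kappa$.}
The proof inverts neither $\M$ nor any iterate.
It therefore has no condition number, and it applies to singular $\M$ and to rank-deficient $\Y_t^{(i)}$.
The removal of $\kappa$ is not itself new: \citet[Section~6]{li2021} point out that it can be achieved by the method of \citet{guo2021}.

\paragraph{Stopping between communications.}
Theorem~\ref{thm:main} does not need $T\in\IM_T$.
If $T\notin\IM_T$, it also applies to the virtual average $\orth\big(\sum_i p_i\M_i\Z_{T-1}^{(i)}\D_{T-1}^{(i)}\big)$.
Indeed, this matrix is the output for the schedule $\IM_T\cup\{T\}$, which has the same iterates before time $T$ and hence also satisfies Assumption~\ref{assum}.

\paragraph{Size of $\rho_t$.}
As in the original theorem, the smallness of $\rho_t$ is a hypothesis.
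Theorem~2 of \citet{li2021} is a separate result that estimates $\rho_t$ in terms of $\eta$ and the number of local steps.
We neither use nor reprove it.

\section{Conclusion}

We have given a short proof of the convergence theorem for \LP, with explicit constants and under a hypothesis weaker than the original one.
The distributed part of the argument is one identity for the reference worker.
The convergence part is a pair of scalar inequalities for a vector carried backward in time.

\appendix
\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Proof for Section~\ref{sec:theory}}
\label{app:proof}

\subsection{Useful Lemmas}

\paragraph{Recurrence Lemma.}
The first lemma is the only place where the update rule \eqref{eq:update} and the bound \eqref{eq:assum} are used.

\begin{lem}
\label{lem:recur}
Under Assumption~\ref{assum}, for $0\le t<T$ we have $\Z_{t+1}=\orth(\M\Z_t+\bG_t)$ with $\|\bG_t\|\le\Delta\mu/60$.
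\end{lem}

\begin{proof}
Put $\bG_t=\Y_{t+1}^{(1)}-\M\Z_t$.
If $t+1\notin\IM_T$, then $\bG_t=(\M_1-\M)\Z_t$ has norm at most $\sigma_1\eta$, and we apply \eqref{eq:assum} at time $t+1$.
If $t+1\in\IM_T$, then $\M=\sum_i p_i\M_i$ gives
\[
\bG_t=\sum_{i=2}^m p_i\M_i\big(\Z_t^{(i)}\D_t^{(i)}-\Z_t\big).
\]
This vanishes when $t\in\IM_T$.
Otherwise \eqref{eq:assum} holds at time $t$.
In particular $(1-p_1)\rho_t\le1$, so
\[
\|\bG_t\|\le\sigma_1(1+\eta)(1-p_1)\rho_t
\le\sigma_1\big(\eta+(1-p_1)\rho_t\big)\le\Delta\mu/60. \qedhere
\]
\end{proof}

\paragraph{Convergence Lemma.}
The second lemma treats any such recurrence.
It is deterministic, so $\bG_t$ may depend on the iterates in any way.

\begin{lem}
\label{lem:conv}
Let $0<\beta\le\frac19$, and let $\Z_{t+1}=\orth(\M\Z_t+\bG_t)$ with $\|\bG_t\|\le\frac{3}{10}\beta\Delta$ for $0\le t<T$.
Suppose that $\Z_0$ has orthonormal columns and that
\begin{equation}
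\label{eq:start}
2\beta\,\|\bU_k^\top\w\|\le\|\bU_\perp^\top\w\|
\qquad\text{whenever }\Z_0^\top\w=\mathbf 0.
\end{equation}
Then $\dist(\Z_T,\bU_k)\le\beta+\beta^{-1}e^{-T\Delta/(3\sigma_k)}$.
\end{lem}

\begin{proof}
Let $\w_T$ attain the maximum in \eqref{eq:dist} for $\Z_T$, and define
\[
\w_t=\M\w_{t+1}+\Z_t\bG_t^\top\w_{t+1},\qquad t=T-1,\dots,0.
\]
If $\Z_{t+1}^\top\w_{t+1}=\mathbf 0$, then $\Z_t^\top\w_t=(\M\Z_t+\bG_t)^\top\w_{t+1}=\mathbf 0$.
Hence \eqref{eq:start} applies to $\w_0$.

Let $a_t=\|\bU_k^\top\w_t\|$ and $b_t=\|\bU_\perp^\top\w_t\|$, so that $a_T=\dist(\Z_T,\bU_k)$ and $b_T\le1$.
Fix $t<T$, write $a,b$ for $a_{t+1},b_{t+1}$, and put $\nu=\|\bG_t^\top\w_{t+1}\|\le\frac{3}{10}\beta\Delta(a+b)$.
Then
\[
a_t\ge\sigma_k a-\nu,\qquad
b_t\le\sigma_{k+1}b+\nu,\qquad
(1+\beta)\nu\le\tfrac{\Delta}{3}(\beta a+\beta b).
\]
Set $\lambda_+=\sigma_k-\frac\Delta3$ and $\lambda_-=\sigma_{k+1}+\frac\Delta3$, so that $\lambda_+>\lambda_->0$.
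Since $\beta\le1$,
\begin{align*}
a_t-\beta b_t
&\ge\sigma_k a-\beta\sigma_{k+1}b-\tfrac\Delta3(a+\beta b)
=\lambda_+a-\lambda_-\beta b
\ge\lambda_+(a-\beta b),\\
b_t-\beta a_t
&\le\sigma_{k+1}b-\beta\sigma_k a+\tfrac\Delta3(\beta a+b)
=\lambda_-b-\lambda_+\beta a
\le\lambda_-(b-\beta a).
\end{align*}
As $\lambda_\pm>0$, both inequalities can be iterated whatever the signs of their two sides.
This gives the outer inequalities below, and \eqref{eq:start} gives the middle one:
\[
\beta\lambda_+^T(a_T-\beta)\;\le\;\beta a_0\;\le\;b_0-\beta a_0\;\le\;\lambda_-^T .
\]
Finally, $\lambda_-/\lambda_+=1-\Delta/(3\lambda_+)\le e^{-\Delta/(3\sigma_k)}$.
\end{proof}

\paragraph{Gaussian Matrices.}
To verify \eqref{eq:start} we use two standard estimates.

\begin{fact}
\label{fact}
Let $\Y\in\RB^{d\times r}$ and $\B\in\RB^{r\times k}$ be standard Gaussian matrices with $k\le r\le d$.
Let $q=r+1-k$, and let $s_{\min}(\B)$ be the $k$-th singular value of $\B$.
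For every $\tau>0$,
\[
\PB\big(\|\Y\|>3\sqrt d\big)\le e^{-d/2}
\qquad\text{and}\qquad
\PB\Big(s_{\min}(\B)<\frac{q}{e\tau\sqrt r}\Big)\le\tau^{-q}.
\]
\end{fact}

The first is the case $u=\sqrt d$ of $\PB(\|\Y\|>\sqrt d+\sqrt r+u)\le e^{-u^2/2}$ \citep{davidson2001}.
For $k\ge2$, the second follows from the bound
\[
\PB\big(1/s_{\min}(\B)\ge u\big)\le\frac{1}{\sqrt{2\pi q}}\Big(\frac{e\sqrt r}{q\,u}\Big)^{q},\qquad u>0,
\]
of \citet{chen2005}, in the form given by \citet[Proposition~A.3]{halko2011}.
For $k=1$, we have $q=r$ and $s_{\min}(\B)^2\sim\chi_r^2$, and Markov's inequality with $u=e\tau$ gives
$\PB(u^2\chi_r^2\le r)\le e^{r/2}\,\EB e^{-u^2\chi_r^2/2}=\big(e/(1+u^2)\big)^{r/2}\le\tau^{-r}$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The claim is vacuous for $\tau\le1$, so let $\tau>1$.
We apply Lemma~\ref{lem:conv} with $\beta=\mu/18\le\frac19$.

\medskip\noindent\textbf{First step: Bound the noise.}
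Lemma~\ref{lem:recur} gives $\|\bG_t\|\le\Delta\mu/60=\frac{3}{10}\beta\Delta$.

\medskip\noindent\textbf{Second step: Check the initialization.}
The matrix $\B=\Y_0^\top\bU_k$ is standard Gaussian, and $q/\sqrt r\ge\sqrt r-\sqrt{k-1}\ge\mu\tau\sqrt d$.
By Fact~\ref{fact}, with probability at least $1-\tau^{-q}-e^{-d/2}$ we have both $\|\Y_0\|\le3\sqrt d$ and $s_{\min}(\B)\ge\mu\sqrt d/3$.
If $\Z_0^\top\w=\mathbf 0$, then $\Y_0^\top\w=\mathbf 0$, that is, $\B\bU_k^\top\w=-\Y_0^\top\bU_\perp\bU_\perp^\top\w$.
On the above event, taking norms gives
\[
\tfrac13\mu\sqrt d\,\|\bU_k^\top\w\|\le3\sqrt d\,\|\bU_\perp^\top\w\|,
\]
which is \eqref{eq:start}.

\medskip\noindent\textbf{Third step: Count the iterations.}
Since $\sqrt r-\sqrt{k-1}\ge1/(2\sqrt d)$ and $\epsilon<\frac12$, we have $\mu\ge\epsilon/(\tau d)$.
Hence $T\ge(6\sigma_k/\Delta)\log(1/\beta)$, and Lemma~\ref{lem:conv} yields $\dist(\Z_T,\bU_k)\le2\beta\le\epsilon$.
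\end{proof}

\subsection{The Two Forms of the Residual Error}
\label{app:rho}

This subsection serves only to match conventions.
Write $\Z=\Z_t$ and $\Z'=\Z_t^{(i)}$.
In the main text of \citet{li2021}, the residual of worker $i$ is the minimum of $\|\Z'\D-\Z\|$ over orthogonal $\D$ if OPT is used, and $\|\Z'-\Z\|$ if it is not.
For the vanilla algorithm this is our Definition~\ref{def:rho}.

For OPT the two forms also coincide.
Here $\D_t^{(i)}=\W_1\W_2^\top$, where $\Z'^\top\Z=\W_1\Si\W_2^\top$ is an SVD; let $s$ be its smallest singular value.
For orthogonal $\D$ and unit $\x$,
\[
\|(\Z'\D-\Z)\x\|^2=2-2\,\x^\top\D^\top\W_1\Si\W_2^\top\x .
\]
When $\x$ is the last column of $\W_2$, this is at least $2-2s$ for every $\D$.
When $\D=\W_1\W_2^\top$, it is at most $2-2s$ for every $\x$.
Thus $\D_t^{(i)}$ minimizes the spectral norm as well.

For sign-fixing, $\D_t^{(i)}\ne\I_r$ only if two corresponding columns of $\Z'$ and $\Z$ have a nonpositive inner product, and then $\|\Z'-\Z\|\ge\sqrt2$.
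As $\|\Z'\D_t^{(i)}-\Z\|\le2$, we always have $\|\Z'\D_t^{(i)}-\Z\|\le\sqrt2\,\|\Z'-\Z\|$.
Stating the hypothesis with the unaligned residual therefore changes only its absolute constant, by a factor of $\sqrt2$.

\section{Related Work}
\label{app:related}

The algorithm, the theorem, and the quantities $\eta$ and $\rho_t$ are due to \citet{li2021}.
The closest other proof we know is that of \citet{guo2021}, who also treat privacy noise and partial participation.
Both papers use a virtual average, a device familiar from local SGD \citep{stich2019}.
Worker~1 already appears in the proof of \citet{li2021}, as the baseline for comparing the triangular factors.
Lemma~\ref{lem:recur} makes its iterate the object of the analysis instead.

Power iteration under adversarial noise was analyzed by \citet{hardt2014}.
They use a min--max formula for the tangent of the $k$-th principal angle to derive a one-step estimate, whose noise condition depends on the current angle and is maintained by induction.
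\citet{balcan2016} improve the dependence on the gap when $r>k$, and \citet{aguie2026} analyze an accelerated version through a matrix recurrence.
Lemma~\ref{lem:conv} gives a guarantee of the Hardt--Price type, and what we contribute there is the proof.
Their result is more general in that it allows separate bounds on $\|\bG_t\|$ and $\|\bU_k^\top\bG_t\|$, a freedom that the theorem of \citet{li2021} does not use.
Our treatment of the random start uses the same two singular values as theirs.

The ingredients of Lemma~\ref{lem:conv} have classical sources.
That orthogonal complements evolve backward under the transposed matrix is the duality principle of subspace iteration \citep{watkins1982}.
The inequalities for $a_t-\beta b_t$ and $b_t-\beta a_t$ are a linear form of the invariant cone method of hyperbolic dynamics \citep[Chapter~6]{katok1995}.
We are not aware of an earlier analysis of \LP{} or of the noisy power method that combines them in this way.

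\end{document}
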